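\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\RR}{\mathcal R}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\dist}[1]{\|#1\|_{\mathbb Z}}

\begin{document}
\title{Policy Learning at Untried Prices:\\ Minimax Regret in a Separable Selection Model\\ with a Discrete Instrument}
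\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I study how well a policymaker can choose who receives a subsidy, and how large it is, when the data contain only finitely many prices and take-up is endogenous. The selection index and the mean potential outcomes are additively separable, and their components are smooth but otherwise unknown. A continuous covariate supplies a support condition, and eligibility rules are of threshold type. Given enough smoothness and a Diophantine condition met by almost every set of three or more prices, I show that regret of order $n^{-1/2}$ is attainable if and only if a Gaussian Fourier series built from the price gaps has bounded expected maximum. This holds for almost every set of four or more prices and for no set of three. For three prices, under the same conditions, I determine the minimax regret up to constants from the continued fraction of the relative position of the middle price. Its smallest possible order is $n^{-1/2}\log n$, which golden-ratio spacing attains.
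\end{abstract}

\section{Introduction}

A policymaker who cannot mandate a treatment can often change its price. \citet{Liu} formalizes such interventions as \emph{encouragement rules}, expresses their welfare through the marginal treatment effect (MTE), and bounds the regret of Empirical Welfare Maximization (EWM). The data, however, usually contain a finite list of prices, and the policy of interest charges a price that is not on the list. Liu's application is an example: tuition is discrete, a full waiver lies outside its support, and take-up under the waiver is extrapolated with a logit model. Liu obtains $n^{-1/2}$ regret from either parametric models or a doubly robust score, and conjectures a lower bound of that order. The score involves a density ratio that does not exist at an untried price.

This paper asks how much can be learned about untried prices without a parametric model. I keep two restrictions that are common in applied MTE work. The selection index is additive in a function of covariates, the price, and an independent unobservable. Mean potential outcomes are additive in a function of covariates and a function of that unobservable. All these functions, including the distribution of the unobservable, are unknown and smooth. One covariate must move the index at least as much as the observed prices do, and policies must keep the index within its observed range. The policymaker chooses a new price schedule together with an eligibility rule, such as a threshold or a linear score.

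The answer depends on the arithmetic of the observed prices. Normalize the lowest and highest to $0$ and $1$, and let $\delta_k$ be the largest distance from $kz$ to the integers as $z$ ranges over the observed prices. Suppose that $\delta_k$ decays at most polynomially and that the unknown functions are smooth enough relative to this decay.

The first main result bounds $\sqrt n$ times the minimax regret from above and below by expected maxima of partial sums of a Gaussian Fourier series with coefficients $1/(k\delta_k)$. It gives a necessary and sufficient condition for $n^{-1/2}$ regret. The condition holds for almost every set of four or more prices. Four prices therefore suffice to optimize over a continuum of subsidies at the parametric rate.

The second main result concerns three prices $\{0,\theta,1\}$. If $q_0<q_1<\cdots$ are the continued fraction denominators of $\theta$ and the unknown functions have $s$ derivatives, the minimax regret is of exact order
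\[
\sum_{j\ge0}\min\Big\{\frac{q_{j+1}}{q_j\sqrt n},\ q_j^{-s-1}\Big\}.
\]
This is never of smaller order than $n^{-1/2}\log n$, and it has that order for golden-ratio spacing. Thus $n^{-1/2}$ is always a lower bound in this model, but three prices never attain it. The lower bounds hold even when take-up is known at every price. The upper bounds are achieved by a debiased EWM rule that estimates take-up.

\textbf{Related Literature}: The paper connects three lines of work.

First, it belongs to the literature on statistical treatment choice \citep{Manski,KT,AW}, and in particular to work on policies that move an instrument \citep{CX,Liu}. For new treatment levels, \citet{Higbee} imposes shape restrictions separately at each covariate value and learns a minimax regret policy under partial identification. \citet{MST} bound policy effects with discrete instruments, and \citet{Chavez} chooses experimental incentives to shorten the resulting confidence intervals. My restrictions link different covariate values, which allows regret to vanish.

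Second, separability has long been used to extend the reach of an instrument in the framework of \citet{HV}; see \citet{CHV} and, for discrete instruments, \citet{BMW}. Identification by repeatedly matching units across instrument values is due to \citet{DF} and \citet{Torg}, who study continuous treatments. The former use group theory and dynamical systems to describe the resulting orbits. Theorem \ref{thm:id} adapts this idea and serves as a preliminary. The contribution here is the regret theory.

Third, continued fractions govern minimax rates in boxcar deconvolution \citep{JR}, and simultaneous approximation enters its multichannel version \citep{DP}. Those papers estimate a function through a known operator. Here the operator depends on an unknown index, and the loss is the regret of an optimized policy. The optimization brings in the maximum of a random series. I also borrow sample splitting and first-order bias correction from semiparametric estimation \citep{DML}.

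\textbf{Organization}: Section \ref{sec:model} describes the model and settles identification. Section \ref{sec:regret} states the regret bounds and constructs the rule. Section \ref{sec:ext} treats rounded prices, a subsidy fixed in advance, and budgets. Section \ref{sec:concl} concludes. All proofs are in the appendices.

\section{Encouragement Rules with a Discrete Instrument}\label{sec:model}

\subsection{Setup}

The data are $n$ independent copies of $(Y,D,X,Z)$, where $D\in\{0,1\}$ and $Y=DY(1)+(1-D)Y(0)$. Covariates $x=(x_1,x')$ lie in $\X=[0,1]^{d_x}$. The instrument, which I call the price, lies in a known set $\Z$ of $K\ge2$ points. After a change of units, $\min\Z=0$ and $\max\Z=1$. Feasible prices form a compact interval $\A\supset[0,1]$. Take-up at price $a$ is $D(a)$, and $D=D(Z)$.

\begin{assumption}[Separable Selection and Outcomes]\label{as:sep}
For $a\in\A$, $D(a)=1\{h(X)-a\ge V\}$, where $V$ is independent of $(X,Z)$ and has distribution function $F$. For $d=0,1$, $Y(d)$ is integrable and $E[Y(d)\mid X,Z,V]=g_d(X)+\beta_d(V)$.
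\end{assumption}

One can read $h(X)-V$ as willingness to pay. The MTE is $(g_1-g_0)(x)+(\beta_1-\beta_0)(F^{-1}(u))$. The assumption covers the probit and logit selection models with any covariate index. It excludes interactions between price and covariates in that index.

Let $\lambda_1(v)=E[\beta_1(V)\mid V\le v]$ and $\lambda_0(v)=E[\beta_0(V)\mid V>v]$. Let $f(x,z)$ be the density of $(X,Z)$ with respect to Lebesgue times counting measure. Let $I$ be the interval of points within distance one of $h(\X)-\A$. Policies apply to the population $\X_0=[\iota,1-\iota]\times[0,1]^{d_x-1}$ for a fixed $\iota\in(0,1/2)$. When $\A=[0,1]$, I also allow $\iota=0$.

\begin{assumption}[Smoothness and Support]\label{as:smooth}
For an integer $s\ge2$ and a constant $L$:
\begin{enumerate}[label=(\roman*),nosep]
\item $|Y|\le L$. The $C^s$ norms of $h,g_0,g_1,f(\cdot,z)$ on $\X$, and of $F,\lambda_0,\lambda_1$ on $I$, are at most $L$.
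\item $f$ and $\partial_1h$ are at least $1/L$. So are $F$, $1-F$ and $F'$ on $I$.
\item The interval $H=[\max_{x'}h(0,x'),\min_{x'}h(1,x')]$ has length at least one, and $h(x)-a\in J\equiv H-[0,1]$ for all $x\in\X_0$ and $a\in\A$.
\end{enumerate}
\end{assumption}

Part (iii) restricts the index and allows the new price to lie outside $[0,1]$. Let $\PP$ be the set of models satisfying Assumptions \ref{as:sep} and \ref{as:smooth}. Throughout, $L$ exceeds a constant depending only on $(d_x,s,K,\A,\iota)$.

\subsection{The Policy Class and the Social Welfare Criterion}

An encouragement rule $\ba=(S,\alpha_1)$ consists of an eligibility set $S\subset\X_0\times\Z$ and a schedule $\alpha_1:\Z\to\A$. It charges $\ba(x,z)=\alpha_1(z)$ on $S$ and leaves the price unchanged elsewhere. The policymaker may choose any schedule and any $S$ in a class $\mathcal S$.

\begin{assumption}[Threshold-Type Eligibility]\label{as:class}
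$\mathcal S$ has finite VC-dimension. The sections $\{x_1:(x_1,x',z)\in S\}$ are unions of a uniformly bounded number of intervals. $\mathcal S$ contains $\{x\in\X_0:x_1\le c\}\times\Z$ for every $c$.
\end{assumption}

The linear eligibility scores and threshold allocations in \citet{Liu} qualify when they may use $x_1$ and are restricted to $\X_0$. So do decision trees of fixed depth. As usual, I take suprema and near-maximizers to be measurable.

Define $\mu=(p,y_0,y_1)^\top$ by
\begin{equation}\label{eq:mu}
p(x,a)=F(h(x)-a),\qquad y_d(x,a)=g_d(x)+\lambda_d(h(x)-a).
\end{equation}
At observed prices, these are the propensity score and the regressions $E[Y\mid X,Z,D=d]$. Let $Q(\mu)=py_1+(1-p)y_0$ and $m(x,a)=Q(\mu(x,a))$. By Assumption \ref{as:sep}, the welfare gain over the status quo is
\[
\bar W(\ba)=E[Y(D(\ba(X,Z)))]-E[Y]=E\big[1_S(X,Z)\{m(X,\alpha_1(Z))-Y\}\big].
\]
The minimax regret is
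\[
\RR_n=\inf_{\hat\ba}\sup_{\PP}E\Big[\sup_{\ba}\bar W(\ba)-\bar W(\hat\ba)\Big],
\]
where $\hat\ba$ ranges over all data-dependent, possibly randomized, choices of a feasible rule. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds for all large $n$, with constants that depend neither on $n$ nor on the member of $\PP$.

\subsection{Identification of the Social Welfare Criterion}

\begin{theorem}\label{thm:id}
Suppose that Assumptions \ref{as:sep}--\ref{as:class} hold. If $\Z$ contains an irrational number, then $\bar W$ is identified on $\PP$ and $\RR_n\to0$. Otherwise $\bar W$ is not identified on $\PP$ and $\inf_n\RR_n>0$.
\end{theorem}

To see the obstacle, add $\varphi(h(x))$ to $g_d$ and subtract $\varphi$ from $\lambda_d$. The mean outcome changes by
\begin{equation}\label{eq:pert}
\varphi(h(x))-\varphi(h(x)-a).
\end{equation}
If $\varphi$ is a unit sinusoid with period $1/k$, this change is of order one at a typical price. At the observed prices it is only of order
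\[
\delta_k=\max_{z\in\Z}\dist{kz},
\]
where $\dist{\cdot}$ is the distance to the nearest integer. Identification requires that no $\delta_k$ with $k\ge1$ vanish. The speed of learning depends on how small these numbers become.

\section{EWM and Minimax Regret}\label{sec:regret}

\subsection{A Characterization of the Parametric Rate}

\begin{assumption}[Price Spacing]\label{as:dio}
There are $c_\Z,\nu>0$ such that $\delta_k\ge c_\Z k^{-\nu}$ for all $k\ge1$, and $s\ge d_x/2+2\nu+3$.
\end{assumption}

Let $K\ge3$. The set of interior prices for which $\delta_k<k^{-\nu}$ has Lebesgue measure at most $(2k^{-\nu})^{K-2}$. By the Borel--Cantelli lemma, almost every price set satisfies the first condition for every $\nu>1/(K-2)$.

For a finitely supported sequence $b=(b_k)_{k\ge1}$ of nonnegative numbers and independent standard normal variables $\xi_k,\xi_k'$, define
\[
\Phi_b(t)=\sum_k b_k(\xi_k\cos2\pi kt+\xi_k'\sin2\pi kt),\qquad \Gamma(b)=E\Big[\max_t\Phi_b(t)\Big].
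\]
For a finite set $\K$ of positive integers, let $\gamma(\K)$ be $\Gamma(b)$ with $b_k=1\{k\in\K\}/(k\delta_k)$. Write $\gamma(N)$ when $\K=\{k:1\le k\le N\}$. This nondecreasing function of $N$ depends only on $\Z$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:sep}--\ref{as:dio},
\[
\frac{\gamma(n^{1/(3s)})}{\sqrt n}\ \lesssim\ \RR_n\ \lesssim\ \frac{\gamma(n^{1/(2s)})}{\sqrt n}.
\]
In particular, $\RR_n\asymp n^{-1/2}$ if $\sup_N\gamma(N)<\infty$, and $\sqrt n\,\RR_n\to\infty$ otherwise.
\end{theorem}

\begin{corollary}\label{cor:four}
If Assumptions \ref{as:sep}--\ref{as:dio} hold with $\nu<1$, then $\RR_n\asymp n^{-1/2}$. Under Assumptions \ref{as:sep}--\ref{as:class} with $s\ge d_x/2+5$, this rate holds for almost every set of $K\ge4$ prices.
\end{corollary}

\begin{example}[Four Prices]
The set $\{0,\,2^{1/3}-1,\,2^{2/3}-1,\,1\}$ satisfies $\delta_k\gtrsim k^{-1/2}$, because $1,2^{1/3},2^{2/3}$ form a basis of a real cubic field \citep[Chapter V]{Cassels}. Its minimax regret is of order $n^{-1/2}$ when $s\ge d_x/2+4$.
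\end{example}

\subsection{Three Prices}

Let $\Z=\{0,\theta,1\}$ with $\theta$ irrational. Let $1=q_0<q_1<\cdots$ be the distinct denominators of the continued fraction convergents of $\theta$, and set
\[
r_n(\theta)=\sum_{j\ge0}\min\Big\{\frac{q_{j+1}}{q_j\sqrt n},\ q_j^{-s-1}\Big\}.
\]

\begin{theorem}\label{thm:three}
Under Assumptions \ref{as:sep}--\ref{as:class}, $\RR_n\gtrsim r_n(\theta)\gtrsim n^{-1/2}\log n$. If Assumption \ref{as:dio} also holds, then
\[
\RR_n\asymp r_n(\theta).
\]
In particular, $\RR_n\asymp n^{-1/2}\log n$ if $\theta$ has bounded partial quotients and $s\ge d_x/2+5$.
\end{theorem}

The last case includes $\theta=(\sqrt5-1)/2$, for which the $q_j$ are Fibonacci numbers. No placement of the middle price improves on its rate. Other placements lose a power of $n$. If $q_{j+1}\asymp q_j^\nu$ with $\nu>1$, then $r_n(\theta)\gtrsim n^{-(s+1)/(2s+2\nu)}$ along $n\asymp q_j^{2s+2\nu}$.

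\begin{remark}
A perturbation \eqref{eq:pert} at frequency $q_j$ is hard to detect up to amplitude $q_{j+1}/\sqrt n$, and smoothness caps its amplitude at $q_j^{-s}$. Averaging over those below an eligibility threshold divides its effect by $q_j$. This explains each term of $r_n(\theta)$. The terms add because the $q_j$ grow geometrically, so some threshold is favorable at many of these frequencies at once. The same sum of ratios $q_{j+1}/q_j$ appears in classical discrepancy bounds for the multiples of $\theta$ \citep{KN}.
\end{remark}

\subsection{The Debiased EWM Encouragement Rule}\label{sec:rule}

Split the sample in half, and let $E_n$ average over the second half. The rule has four steps.

\emph{Step 1: Pilot model.} From the first half, select a member of $\PP$, marked by hats, such that with probability at least $1-1/n$,
\begin{equation}\label{eq:pilot}
\sup_{\X\times\Z}\big(|\hat\mu-\mu|+|\hat f-f|\big)\lesssim\epsilon_n\equiv(\log n/n)^{s/(2s+d_x)}.
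\end{equation}
Lemma \ref{lem:pilot} shows that a minimum distance fit does this. Translate $\hat h$, together with the arguments of $\hat F$ and $\hat\lambda_d$, so that $\hat H=[0,T]$ and $\hat J=[-1,T]$. Here $1\le T\le2L$.

The error of the pilot model has an additive form. On $\hat J$, put $\sigma=F^{-1}\circ\hat F$ and define
\begin{gather*}
A=(h-\hat h,\ g_0-\hat g_0,\ g_1-\hat g_1)^\top,\qquad
B=(\sigma-\mathrm{id},\ \hat\lambda_0-\lambda_0\circ\sigma,\ \hat\lambda_1-\lambda_1\circ\sigma)^\top,\\
\rho(x,a)=A(x)-B(\hat h(x)-a).
\end{gather*}
To first order, $\mu-\hat\mu$ equals $M(\hat h(x)-a)\rho(x,a)$, where
\[
M=\begin{pmatrix}\hat F'&0&0\\ \hat\lambda_0'&1&0\\ \hat\lambda_1'&0&1\end{pmatrix}.
\]

\emph{Step 2: Differences across observed prices.} Differencing removes $A$. For $t=\hat h(x)\in[0,T]$ and $z\in\Z$,
\begin{equation}\label{eq:Delta}
\Delta_z(t)\equiv B(t)-B(t-z)=\rho(x,z)-\rho(x,0).
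\end{equation}
With fitted functions evaluated at $(X,Z)$, form the residual
\[
\zeta=M(\hat h(X)-Z)^{-1}\Big(D-\hat p,\ \frac{(1-D)(Y-\hat y_0)}{1-\hat p},\ \frac{D(Y-\hat y_1)}{\hat p}\Big)^\top.
\]
I identify a function with the measure that has it as a density, and estimate $\Delta_z$ by the measure $\tilde\Delta_z$ on $[0,T]$ given by
\[
\int\psi\,d\tilde\Delta_z=E_n\Big[(\psi1_{[0,T]})(\hat h(X))\,\partial_1\hat h(X)\,\frac{1\{Z=z\}-1\{Z=0\}}{\hat f(X,Z)}\,\zeta\Big].
\]

\emph{Step 3: Inversion.} Fix a smooth $\chi$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(v+i)=1$. The function $P(v)=\sum_i\chi(v+i)B(v+i)$ has period one. Telescoping each difference $B(v)-B(v+i)$ gives, on $\hat J$,
\begin{equation}\label{eq:unfold}
B=P+\U\Delta_1,\qquad (\U\Delta_1)(v)=\sum_{l\in\mathbb Z} c_l(v)\Delta_1(v+l).
\end{equation}
Here $c_l(v)=\sum_{i<l}\chi(v+i)$ for $l\le0$, and $c_l(v)=-\sum_{i\ge l}\chi(v+i)$ for $l\ge1$. For $v\in\hat J$, $c_l(v)$ vanishes unless $v+l\in[0,T]$. Being a finite sum of shifts and multiplications, $\U$ also acts on measures.

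Let $e_k(t)=\exp(2\pi\mathrm ikt)$, and let $z_k=z_{-k}\in\Z$ attain $\delta_k$. For $k\neq0$ and $\Delta=(\Delta_z)_{z\in\Z}$, define
\[
\Lambda_k(\Delta)=\frac{\int_0^1e_{-k}\,d\Delta_{z_k}-\int_0^1e_{-k}\,d(\U\Delta_1)+e_{-k}(z_k)\int_{-z_k}^{1-z_k}e_{-k}\,d(\U\Delta_1)}{1-e_{-k}(z_k)}.
\]
By \eqref{eq:unfold}, $P(t)-P(t-z)=\Delta_z(t)-\U\Delta_1(t)+\U\Delta_1(t-z)$ on $[0,1]$. Hence $\Lambda_k(\Delta)$ equals the Fourier coefficient $P_k=\int_0^1Pe_{-k}$. Given a set $\K$ of positive integers at most $n^{1/(2s)}$, I estimate $B-P_0$ by the measure
\[
\tilde B=\U\tilde\Delta_1+\sum_{|k|\in\K}\Lambda_k(\tilde\Delta)e_k.
\]

\emph{Step 4: Empirical welfare.} Let $\ell(x,a)^\top=\nabla Q(\hat\mu(x,a))^\top M(\hat h(x)-a)$. Let $\omega_{\ba}$ be the weight on $\hat J$ such that, for every continuous $\mathbb R^3$-valued $\psi$,
\begin{equation}\label{eq:omega}
\int\omega_{\ba}^\top\psi=\sum_z\int1_S(x,z)\,\ell(x,\alpha_1(z))^\top\big\{\psi(\hat h(x)-z)-\psi(\hat h(x)-\alpha_1(z))\big\}\hat f(x,z)\,dx.
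\end{equation}
This weight has bounded variation, and I use its right-continuous version. The empirical criterion is
\[
\hat W_n(\ba)=E_n\big[1_S\{\hat m(X,\alpha_1(Z))+\ell(X,\alpha_1(Z))^\top\zeta-Y\}\big]+\int\omega_{\ba}^\top d\tilde B,
\]
truncated to $[-4L,4L]$. The \emph{debiased EWM encouragement rule} maximizes $\hat W_n$ to within $1/n$. It achieves the upper bounds in Theorems \ref{thm:main} and \ref{thm:three} with the sets $\K$ given in their proofs.

\section{Extensions}\label{sec:ext}

\subsection{Rounded Prices}

Actual prices are multiples of a currency unit. By Theorem \ref{thm:id}, any fixed rounding leaves some regret in the limit. At a given sample size, however, the rule uses only low frequencies.

\begin{corollary}\label{cor:round}
Let Assumptions \ref{as:sep}--\ref{as:dio} hold. The upper bound in Theorem \ref{thm:main}, with $\gamma$ computed from $\Z$, remains valid if at sample size $n$ each interior price is moved by at most $\frac12c_\Z n^{-(1+\nu)/(2s)}$.
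\end{corollary}

\subsection{Binary Encouragement Rules}

In the regret analysis of \citet{Liu}, the manipulation is fixed beforehand and only eligibility is learned. The logarithm remains in that problem.

\begin{corollary}\label{cor:binary}
Let Assumptions \ref{as:sep}--\ref{as:class} hold with $s\ge d_x/2+5$ and $\Z=\{0,\theta,1\}$, where $\theta$ is irrational with bounded partial quotients. Fix the schedule that lowers price $1$ to $1/2$ and leaves the other prices unchanged. The minimax regret from choosing $S\in\mathcal S$ is of order $n^{-1/2}\log n$.
\end{corollary}

\subsection{Budget Constraints}

Suppose an eligible person who takes the treatment costs $C(z,\alpha_1(z))$, where $C(z,\cdot)$ is known and Lipschitz. The cost of a rule is $\bar C(\ba)=E[1_SC(Z,\alpha_1(Z))D(\alpha_1(Z))]$.

\begin{corollary}\label{cor:budget}
Let Assumptions \ref{as:sep}--\ref{as:dio} hold, fix a budget $\kappa\ge0$, and let $\sqrt n\,\eta_n/\gamma(n^{1/(2s)})\to\infty$. There is a rule $\hat\ba$ such that, with probability tending to one uniformly on $\PP$,
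\[
\bar C(\hat\ba)\le\kappa+2\eta_n\qquad\text{and}\qquad\bar W(\hat\ba)\ge\sup_{\bar C(\ba)\le\kappa}\bar W(\ba)-3\eta_n.
\]
\end{corollary}

\section{Conclusion}\label{sec:concl}

In a sufficiently smooth separable selection model, the spacing of the observed prices governs how well threshold-type subsidies at untried prices can be learned. Two prices leave regret bounded away from zero. Three give $n^{-1/2}\log n$ at best. Almost any four give $n^{-1/2}$. An experimenter who intends to rely on separability therefore has a reason to avoid equally spaced prices.

The analysis has limits. It requires separability and the support condition on the index. The rule uses $s$ and $L$, and I have not studied its computation. I do not claim that the smoothness required by Assumption \ref{as:dio} is minimal.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proofs}

The results rest on four lemmas, which are proved in \ref{app:aux}. The first collects classical facts about random trigonometric polynomials.

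\begin{lemma}\label{lem:gauss}
(i) $\Gamma$ is positively homogeneous, subadditive, and nondecreasing in each $b_k$. (ii) $\|b\|_2\lesssim\Gamma(b)\lesssim\|b\|_1$, and $(E\|\Phi_b\|_\infty^2)^{1/2}\lesssim\Gamma(b)$. (iii) If $b$ is supported in $[1,N]$, then $\Gamma(b)\lesssim\|b\|_2\sqrt{\log2N}$. (iv) If its support $k_1<k_2<\cdots$ satisfies $k_{j+2}\ge2k_j$, then $\Gamma(b)\gtrsim\|b\|_1$.
\end{lemma}

\begin{lemma}\label{lem:pilot}
Under Assumptions \ref{as:sep} and \ref{as:smooth}, a pilot model satisfying \eqref{eq:pilot} with probability at least $1-1/n$ exists. On that event, for large $n$:
\begin{enumerate}[label=(\roman*),nosep]
\item If $\delta_k>0$ for all $k\ge1$, then $\sup_{\X_0\times\A}|\hat\mu-\mu|\lesssim\epsilon_n+\sum_{k\ge1}\min\{\epsilon_n/\delta_k,k^{-2}\}$.
\item Under Assumption \ref{as:dio}, $\sup_{\hat J}|B'|\lesssim n^{-1/4}$. Moreover, $|\rho|\lesssim n^{-1/4}$ and $\mu-\hat\mu=M\rho+O(n^{-1/2})$, uniformly over $(x,a)\in\X\times\A$ with $\hat h(x)\in\hat H$ and $\hat h(x)-a\in\hat J$. This set contains $\X_0\times\A$.
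\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:upper}
Under Assumptions \ref{as:sep}--\ref{as:dio}, for every set $\K$ of positive integers at most $n^{1/(2s)}$,
\[
E\Big[\sup_{\ba}|\hat W_n(\ba)-\bar W(\ba)|\Big]\lesssim\frac{1+\gamma(\K)}{\sqrt n}+\sum_{k\ge1,\,k\notin\K}k^{-s-1}.
\]
The same bound holds for the expected regret of the debiased EWM rule.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let Assumptions \ref{as:sep}--\ref{as:class} hold. Suppose that $b$ has at most $n^{1/4}$ nonzero entries, that $\sqrt n\,k\delta_kb_k\le1$ for all $k$, and that $\sum_kk^{s+1}b_k\le1$. Then $\RR_n\gtrsim\Gamma(b)$. This remains true if $h$, $F$ and $f$ are known, outcomes are binary, and $Z$ is independent of $(X,V,Y(0),Y(1))$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:id}]
If some price is irrational, every $\delta_k$ is positive, and the bound in Lemma \ref{lem:pilot}(i) tends to zero by dominated convergence. Welfare computed in the pilot model is then uniformly consistent, so $\RR_n\to0$. Two models with the same observable distribution must have the same $\bar W$, since one estimator is consistent for both.

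If all prices are rational, then $\delta_k=0$ for some $k\ge1$. Apply Lemma \ref{lem:lower} with the single nonzero entry $b_k=k^{-s-1}$. Since $\RR_n$ is nonincreasing in $n$, this gives $\inf_n\RR_n>0$. For this $b$, the models in the proof of that lemma share one observable distribution and differ in $\bar W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bound, use Lemma \ref{lem:upper} with $\K=\{k\le n^{1/(2s)}\}$. The omitted frequencies contribute $O(n^{-1/2})$, and $\gamma(\K)\ge\gamma(1)\gtrsim1$.

For the lower bound, let $N=n^{1/(3s)}$ and $b_k=1\{k\le N\}/(\sqrt n\,k\delta_k)$. Since $s+\nu+1\le3s/2$,
\[
\sum_kk^{s+1}b_k\lesssim N^{s+\nu+1}/\sqrt n\le1.
\]
Lemma \ref{lem:lower} therefore applies to a constant multiple of $b$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:four}]
It suffices to bound $\gamma$, and for this purpose one may increase $\nu$ so that $1/2<\nu<1$. Suppose $0\le k<k'\le N$ and $\delta_k,\delta_{k'}\le u$. Then $\delta_{k'-k}\le2u$, so $k'-k\ge(c_\Z/2u)^{1/\nu}$. Since $\delta_0=0$, at most $N(2u/c_\Z)^{1/\nu}$ integers in $[1,N]$ have $\delta_k\le u$. The $i$th smallest of $\delta_1,\dots,\delta_N$ is thus at least $\frac12c_\Z(i/N)^\nu$, and $\sum_{k\le N}\delta_k^{-2}\lesssim N^{2\nu}$. Applying Lemma \ref{lem:gauss}(i) and (iii) to dyadic blocks,
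\[
\sup_N\gamma(N)\lesssim\sum_{j\ge0}2^{-j(1-\nu)}\sqrt{j+1}<\infty.
\]
For $K\ge4$, almost every price set admits $\nu=3/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Replacing $\theta$ by $1-\theta$ changes neither the $\delta_k=\dist{k\theta}$ nor the $q_j$, so the arithmetic can be done with $\theta<1/2$. Write the convergents in lowest terms as $\mathsf p_j/q_j$. I use the following standard facts \citep{Kh}:
\begin{gather*}
\frac1{2q_{j+1}}<\delta_{q_j}=|q_j\theta-\mathsf p_j|<\frac1{q_{j+1}},\qquad q_{j+2}\ge2q_j,\\
\delta_k\ge\delta_{q_j}\quad\text{for }1\le k<q_{j+1}.
\end{gather*}
Let $j^*$ be the first $j$ with $q_{j+1}q_j^s>\sqrt n$. Then $q_{j^*}\le\sqrt n$, so $j^*\lesssim\log n$, and
\begin{equation}\label{eq:rn}
r_n(\theta)\asymp n^{-1/2}\sum_{j<j^*}\frac{q_{j+1}}{q_j}+q_{j^*}^{-s-1}.
\end{equation}
The sum is at least $\log q_{j^*}$. If $q_{j^*}\ge n^{1/(4s+4)}$, it is at least a constant times $\log n$. Otherwise the last term exceeds $n^{-1/4}$. In both cases $r_n(\theta)\gtrsim n^{-1/2}\log n$.

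\emph{Lower bound.} For $j\le j^*$, let $b_{q_j}$ be the $j$th term of $r_n(\theta)$, and set the other entries to zero. Then $\sqrt n\,q_j\delta_{q_j}b_{q_j}\le1$. By geometric growth,
\[
\sum_kk^{s+1}b_k=1+\sum_{j<j^*}q_{j+1}q_j^s/\sqrt n\le5.
\]
Lemma \ref{lem:lower} applied to $b/5$, followed by Lemma \ref{lem:gauss}(iv), gives $\RR_n\gtrsim\|b\|_1\asymp r_n(\theta)$.

\emph{Upper bound.} Call $k$ resonant at level $j$ if $k=iq_j\le q_{j+1}/2$ for an integer $i\ge1$. In that case $\delta_k=i\delta_{q_j}$, so $1/(k\delta_k)\le2q_{j+1}/(i^2q_j)$. Let $\K$ consist of all $k\le n^{1/(2s)}$ except those resonant at a level $j\ge j^*$. Then
\[
\sum_{k\notin\K}k^{-s-1}\lesssim n^{-1/2}+\sum_{j\ge j^*}q_j^{-s-1}\lesssim r_n(\theta).
\]
By Lemma \ref{lem:gauss}(ii), the resonant members of $\K$ contribute at most a constant times $\sum_{j<j^*}q_{j+1}/q_j$ to $\gamma(\K)$.

Next I show that $\sum(k\delta_k)^{-2}\lesssim1$ over the nonresonant $k\in[q_j,q_{j+1})$. If $k\le q_{j+1}/2$, then $q_j$ does not divide $k$, and
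\[
|k\theta-k\mathsf p_j/q_j|\le\frac1{2q_j}\le\tfrac12\dist{k\mathsf p_j/q_j}.
\]
Thus $\delta_k\ge\frac12\dist{k\mathsf p_j/q_j}$. Within a block $iq_j<k<(i+1)q_j$, the numbers $k\mathsf p_j$ have distinct nonzero residues modulo $q_j$. The block contributes $O((iq_j)^{-2}q_j^2)=O(i^{-2})$, which is summable over $i\ge1$. For $k>q_{j+1}/2$, note that the points $k\theta$, $0\le k<q_{j+1}$, are $1/(2q_{j+1})$-separated modulo one. Hence $\sum_{1\le k<q_{j+1}}\delta_k^{-2}\lesssim q_{j+1}^2$, and these $k$ also contribute $O(1)$.

Only $O(\log n)$ of the ranges $[q_j,q_{j+1})$ meet $\K$. By Lemma \ref{lem:gauss}(iii), the nonresonant members contribute $O(\log n)$ to $\gamma(\K)$. So $\gamma(\K)\lesssim\sqrt n\,r_n(\theta)$, and Lemma \ref{lem:upper} gives the upper bound.

With bounded partial quotients, $q_{j+1}/q_j$ is bounded and $\nu=1$ is admissible. Then $j^*\asymp\log n$ and $q_{j^*}^{-s-1}\lesssim n^{-1/2}$, so \eqref{eq:rn} is of order $n^{-1/2}\log n$.
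\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:round}]
The proofs of Lemmas \ref{lem:pilot}(ii) and \ref{lem:upper} use $\delta_k$ only for $k\le n^{1/(2s)}$. Their constants depend on the prices only through $(K,c_\Z,\nu)$. For these $k$, moving the prices changes $\delta_k$ by at most $\frac12c_\Z k^{-\nu}\le\delta_k/2$. So $c_\Z$ can be replaced by $c_\Z/2$, and $\gamma$ at most doubles by Lemma \ref{lem:gauss}(i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:binary}]
The upper bound follows as in Theorem \ref{thm:three}, because Lemma \ref{lem:upper} is uniform over rules. For the lower bound, keep only the odd $q_j$ with $j<j^*$ in the sequence $b$ used there. Consecutive denominators are coprime, so $\Gamma(b)\gtrsim n^{-1/2}\log n$ still holds. The proof of Lemma \ref{lem:lower} uses the choice of schedule only to obtain \eqref{eq:oracle}. With odd frequencies, $\Phi(t-1/2)=-\Phi(t)$. At $a=1/2$, \eqref{eq:gain} then equals $2\{\Phi(\tau)-\Phi(\tau_0)\}/(KT_0)$, which gives \eqref{eq:oracle} for the fixed schedule.
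\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:budget}]
Define $\hat C_n$ as in Step 4, replacing $Q$ by $C(z,a)p$, dropping the term $-Y$, and truncating at $\pm\sup|C|$. The proof of Lemma \ref{lem:upper} applies to $\hat C_n$ unchanged. Take $\K=\{k\le n^{1/(2s)}\}$. By Markov's inequality, both uniform errors are at most $\eta_n$ with probability tending to one. Maximize $\hat W_n$ to within $\eta_n$ subject to $\hat C_n\le\kappa+\eta_n$. On that event every rule with $\bar C\le\kappa$ meets the constraint, and both inequalities follow.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
(i) Extended to signed $b$, $\Gamma$ is sublinear and even in each coordinate, which implies monotonicity.

(ii) Since $\Phi_b$ integrates to zero, $\max\Phi_b\ge\max\{\Phi_b(0),0\}$. This gives the first bound, and the triangle inequality gives the second. By symmetry $E\|\Phi_b\|_\infty\le2\Gamma(b)$. The $L^1$ and $L^2$ norms of the norm of a Gaussian vector are equivalent up to a universal constant \citep[Corollary 3.2]{LT}.

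(iii) By Bernstein's inequality $\|\Phi_b'\|_\infty\le2\pi N\|\Phi_b\|_\infty$, the sup norm is at most twice the maximum of $|\Phi_b|$ over $7N$ equally spaced points. Each value of $\Phi_b$ is $N(0,\|b\|_2^2)$.

(iv) This is Sidon's argument \citep{Zyg}. By (i), restrict $b$ to one residue class of $j$ modulo four that carries a quarter of $\|b\|_1$. Successive frequencies now have ratio at least four. Write $\Phi_b=\sum b_kR_k\cos(2\pi kt+\vartheta_k)$, where $R_k=(\xi_k^2+\xi_k'^2)^{1/2}$. Sums of the frequencies with coefficients in $\{-1,0,1\}$ are all distinct. Therefore $\prod_k\{1+\cos(2\pi kt+\vartheta_k)\}$ is a probability density on $[0,1]$, and $\Phi_b$ integrates against it to $\frac12\sum b_kR_k$. Take expectations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
\emph{Existence.} For each $z$, the functions $f$, $fp$, $fpy_1$ and $f(1-p)y_0$ have bounded $C^s$ norms. They are the densities of the measures $E[R\,1\{Z=z,X\in\cdot\}]$ for the bounded variables $R=1,D,DY,(1-D)Y$. Project the empirical versions onto piecewise polynomials of degree $s-1$ on cubes of side $w\asymp(\log n/n)^{1/(2s+d_x)}$. The bias is $O(w^s)$. Bernstein's inequality and a union bound over coefficients bound the stochastic error by $O(\sqrt{\log n/(nw^{d_x})})$ in sup norm, with probability at least $1-1/n$.

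Take a countable subset of $\PP$ that is dense for the sup distance between these densities. Choose a member that comes within $1/n$ of the smallest distance to the estimates. Its densities are within $O(\epsilon_n)$ of the true ones. Since $f$, $p$ and $1-p$ are bounded below in both models, \eqref{eq:pilot} follows.

\emph{Linearization.} Since $T\ge1$, each $v\in\hat J$ equals $\hat h(x)-z$ for some $x$ and some $z\in\{0,1\}$. Thus $\hat F(v)$ is within $O(\epsilon_n)$ of $F(h(x)-z)$, and $h(x)-z$ is at distance at least one from the ends of $I$. For large $n$, $\sigma:\hat J\to I$ is therefore well defined, with $L^{-2}\le\sigma'\le L^2$. The functions $\sigma$, $B$ and $P$ have bounded $C^s$ norms.

Label the coordinates of $\rho$ and $B$ by $p,0,1$. For $v=\hat h(x)-a\in\hat J$, one has $\rho_p=h(x)-a-\sigma(v)$. Hence, exactly,
\begin{equation}\label{eq:exact}
p-\hat p=F(\sigma+\rho_p)-F(\sigma),\qquad y_d-\hat y_d=\rho_d+\lambda_d(\sigma+\rho_p)-\lambda_d(\sigma).
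\end{equation}
It follows that $|\rho|\asymp|\mu-\hat\mu|$. In particular $|\rho|\lesssim\epsilon_n$ at observed prices, and $\|\Delta_z\|_\infty\lesssim\epsilon_n$ by \eqref{eq:Delta}. Also $F'(\sigma)=\hat F'/(1+B_p')$ and $\lambda_d'(\sigma)=(\hat\lambda_d'-B_d')/(1+B_p')$. Expanding \eqref{eq:exact} gives
\begin{equation}\label{eq:lin}
\mu-\hat\mu=M(v)\rho+O\big(|\rho|^2+|\rho||B'(v)|\big).
\end{equation}
If $x\in\X_0$, Assumption \ref{as:smooth}(iii) for the pilot model, used at $a=0$ and $a=1$, gives $\hat h(x)\in\hat H$. Whenever $\hat h(x)\in\hat H$ and $v\in\hat J$,
\begin{equation}\label{eq:rho}
|\rho(x,a)|\le|\rho(x,0)|+\operatorname{osc}B\lesssim\epsilon_n+\operatorname{osc}B,
\end{equation}
where $\operatorname{osc}B$ is the oscillation of $B$ on $\hat J$.

\emph{A bound on the inversion.} Since $e_{-k}$ has period one,
\[
\int_{-z}^{1-z}e_{-k}\,d(\U\Delta_1)=\int_0^Te_{-k}w_z\,d\Delta_1,\qquad w_z(t)=\sum_l(c_l1_{[-z,1-z]})(t-l).
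\]
The function $w_z$ is bounded and does not depend on $k$. Also $|1-e_{-k}(z_k)|\ge4\delta_k$. Given finitely many complex numbers $u_k$, group the frequencies by the value of $z_k$ and apply Parseval's identity within each group. This yields functions $\psi_z$, not depending on the measures $\Delta$, with
\begin{equation}\label{eq:op}
\sum_ku_k\Lambda_k(\Delta)=\sum_z\int_0^T\psi_z\,d\Delta_z,\qquad\|\psi_z\|_2^2\lesssim\sum_k\frac{|u_k|^2}{\delta_k^2},\qquad\|\psi_z\|_\infty\lesssim\sum_k\frac{|u_k|}{\delta_k}.
\end{equation}

\emph{Part (i).} By \eqref{eq:op}, $|P_k|\lesssim\epsilon_n/\delta_k$. By smoothness, $|P_k|\lesssim|k|^{-s}$. Combine these with $\|\U\Delta_1\|_\infty\lesssim\epsilon_n$, \eqref{eq:unfold} and \eqref{eq:rho}.

\emph{Part (ii).} Interpolation between the $C^0$ and $C^s$ norms on $[0,T]$ gives $\|\Delta_1'\|_\infty\lesssim\epsilon_n^{1-1/s}$. This is $O(n^{-1/4})$ because $2s>d_x+4$. So $\|(\U\Delta_1)'\|_\infty\lesssim n^{-1/4}$.

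Let $N=n^{1/(4s-6)}$, which is at most $n^{1/(2s)}$. Bound the terms of $P'$ with $|k|\le N$ by \eqref{eq:op}. Bound the others by the Cauchy--Schwarz inequality and $\sum k^{2s}|P_k|^2\lesssim1$. The result is
\[
\|P'\|_\infty\lesssim\epsilon_nN^{\nu+3/2}+N^{3/2-s}.
\]
The second term equals $n^{-1/4}$. The first is $o(n^{-1/4})$ provided that
\[
\frac s{2s+d_x}-\frac{\nu+3/2}{4s-6}>\frac14,\quad\text{that is,}\quad 2s\,(s-3-d_x/2-\nu)>d_x\nu.
\]
Under Assumption \ref{as:dio}, the left side of the last inequality is at least $2s\nu>d_x\nu$. Thus $|B'|\lesssim n^{-1/4}$. The remaining claims follow from \eqref{eq:rho} and \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Both criteria lie in $[-4L,4L]$, so failure of \eqref{eq:pilot} contributes $O(1/n)$, and truncation can only reduce the error. Condition on a first half for which \eqref{eq:pilot} holds. Vectors are treated coordinate by coordinate. I use two published bounds.
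\begin{enumerate}[label=(\alph*)]
\item For a uniformly bounded class with polynomial uniform covering numbers, $E\sup|E_n-E|\lesssim n^{-1/2}$ \citep[Theorem 2.14.1]{VW}. This covers a VC class of indicators multiplied by a bounded family that is Lipschitz in a bounded finite-dimensional parameter.
\item Let $G$ be a continuous centered Gaussian process on $[0,1]$, with $\varrho(v,v')^2=E(G_v-G_{v'})^2$. Suppose a continuous process $\Xi$ satisfies
\[
\Pr\big(|\Xi_v-\Xi_{v'}|>\varrho(v,v')\sqrt u+|v-v'|u\big)\le2e^{-u}\quad\text{for all }v,v'\text{ and }u>0.
\]
Then $E\sup_{v,v'}|\Xi_v-\Xi_{v'}|\lesssim1+E\sup_vG_v$. This combines chaining for mixed tails \citep[Theorem 3.5]{Dirksen} with the majorizing measure theorem \citep[Theorem 2.4.1]{Tal}.
\end{enumerate}

\emph{Means.} The residual $\zeta$ is bounded. The vector it is built from has conditional mean $\mu-\hat\mu+O(\epsilon_n^2)$. By Lemma \ref{lem:pilot}(ii), whenever $\hat h(X)\in\hat H$,
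\begin{equation}\label{eq:res}
E[\zeta\mid X,Z]=\rho(X,Z)+O(n^{-1/2}).
\end{equation}
For each $x'$, the map $x_1\mapsto\hat h(x_1,x')$ is increasing and its range covers $[0,T]$. Change variables, and use \eqref{eq:Delta}, $f/\hat f=1+O(\epsilon_n)$ and $|\rho(X,Z)|\lesssim\epsilon_n$. This shows that $E\tilde\Delta_z$ has density $\Delta_z+O(n^{-1/2})$, uniformly on $[0,T]$. The same change of variables shows that each summand of $\int\psi\,d\tilde\Delta_z$ has second moment $O(\|\psi\|_2^2)$. Its absolute value is $O(\|\psi\|_\infty)$.

\emph{Integrals of $B$ over intervals.} Let $\mathcal E=\sup_U|\tilde B(U)-\int_U(B-P_0)|$, where $U$ ranges over subintervals of $\hat J$. By \eqref{eq:unfold},
\[
\tilde B-(B-P_0)=\U(\tilde\Delta_1-\Delta_1)+\sum_{|k|\in\K}\Lambda_k(\tilde\Delta-\Delta)e_k-\sum_{k\ne0,\,|k|\notin\K}P_ke_k.
\]
The first term contributes $O(n^{-1/2})$ to $E\mathcal E$, by (a) and the bound on its mean. The third contributes $O(\sum_{k\notin\K}k^{-s-1})$.

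The second term is periodic and integrates to zero over a period, so it suffices to bound its integral between any $v',v\in[0,1]$. That integral has the form \eqref{eq:op} with $u_k=\{e_k(v)-e_k(v')\}/(2\pi\mathrm ik)$. Let $\varrho$ be the metric in (b) for the Gaussian series defining $\gamma(\K)$. Then
\[
\|\psi_z\|_2\lesssim\varrho(v,v'),\qquad\|\psi_z\|_\infty\lesssim|v-v'|\sum_{k\in\K}\delta_k^{-1}\lesssim\sqrt n\,|v-v'|,
\]
where the last step uses $1+\nu\le s$. The mean of the integral is $O(n^{-1/2}\varrho(v,v'))$, which is $O(n^{-1/2}\gamma(\K))$ by Lemma \ref{lem:gauss}(ii). By Bernstein's inequality, the centered integrals multiplied by a small constant times $\sqrt n$ are the increments of a process satisfying (b). Therefore
\begin{equation}\label{eq:E}
E\mathcal E\lesssim\frac{1+\gamma(\K)}{\sqrt n}+\sum_{k\notin\K}k^{-s-1}.
\end{equation}

\emph{Welfare.} By Lemma \ref{lem:pilot}(ii), $m=\hat m+\ell^\top\rho+O(n^{-1/2})$ on $\X_0\times\A$. Substitute
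\[
\rho(x,a)=\rho(x,z)+B(\hat h(x)-z)-B(\hat h(x)-a)
\]
and use \eqref{eq:res}. In the term containing $B$, replacing $f$ by $\hat f$ costs $O(\epsilon_n\operatorname{osc}B)=O(n^{-1/2})$. Thus, uniformly in $\ba$,
\[
\bar W(\ba)=E\big[1_S\{\hat m(X,\alpha_1(Z))+\ell(X,\alpha_1(Z))^\top\zeta-Y\}\big]+\int\omega_{\ba}^\top B+O(n^{-1/2}).
\]
By (a), the first term of $\hat W_n$ estimates the first term here with expected uniform error $O(n^{-1/2})$.

In \eqref{eq:omega}, fix $(x',z)$ and change variables to $v=\hat h(x_1,x')-a$, for $a=z$ and for $a=\alpha_1(z)$. By Assumption \ref{as:class}, each resulting weight is a function with bounded $C^1$ norm times the indicator of boundedly many subintervals of $\hat J$. After integrating over $x'$ and summing over $z$, $\omega_{\ba}$ has sup norm and total variation $O(1)$. Taking $\psi$ constant in \eqref{eq:omega} shows that $\int\omega_{\ba}=0$. Integration by parts now gives
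\[
\sup_{\ba}\Big|\int\omega_{\ba}^\top d\tilde B-\int\omega_{\ba}^\top B\Big|\lesssim\mathcal E.
\]
With \eqref{eq:E}, this proves the first claim. Regret is at most $2\sup_{\ba}|\hat W_n-\bar W|+1/n$, which proves the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
\emph{A family of models.} Let $h(x)=T_0x_1$, where the integer $T_0$ is large enough that $T_0(1-2\iota)\ge1$ and Assumption \ref{as:smooth}(iii) holds. Let $X$, $Z$ and $V$ be independent and uniform, with $V$ on the interval obtained by extending $I$ by one on each side. For a trigonometric polynomial $\Phi$ with period one and mean zero, put $\varphi=\Phi'$ and
\[
g_0=g_1=\varphi\circ h,\qquad\beta_1=-(F\varphi)'/F',\qquad\beta_0=((1-F)\varphi)'/F'.
\]
Then $\lambda_0=\lambda_1=-\varphi$. Let $\Omega$ be the condition $\|\Phi\|_{C^{s+1}}\le c_0$. For a small constant $c_0$, it implies $|g_d+\beta_d|\le1/2$. Given $(X,V)$, and independently of $Z$, draw $Y(d)\in\{-1,1\}$ with mean $g_d(X)+\beta_d(V)$. Under $\Omega$, this model belongs to $\PP$.

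The law of $(X,Z,D)$ does not depend on $\Phi$. Given these variables, $Y$ is a sign with mean
\[
y_\Phi(X,Z)=\varphi(T_0X_1)-\varphi(T_0X_1-Z).
\]
The welfare gain is
\[
\bar W_\Phi(\ba)=\frac1K\sum_z\int1_S(x,z)\{\varphi(T_0x_1-z)-\varphi(T_0x_1-\alpha_1(z))\}\,dx.
\]
I use this formula for every $\Phi$. It is linear in $\Phi$. Integrating over the intervals in each section of $S$ gives $|\bar W_\Phi(\ba)|\lesssim\|\Phi\|_\infty$.

Take the prior $\Phi=\eta\Phi_b$, where $\eta\in(0,1)$ is chosen below. No constant that follows depends on $\eta$. By Markov's inequality and $\sum k^{s+1}b_k\le1$, $\Pr(\Omega^c)\lesssim\eta$.

\emph{The best rule.} Consider the rule that lowers price $1$ to $a\in[0,1]$ for those with $\tau_0\le T_0x_1\le\tau$, where $\tau_0=T_0\iota$. Its gain is
\begin{equation}\label{eq:gain}
\frac{\Phi(\tau)-\Phi(\tau_0)-\Phi(\tau-a)+\Phi(\tau_0-a)}{KT_0}.
\end{equation}
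The last two terms in the numerator average to zero over $a$. The threshold $\tau$ ranges over a full period, and $E\Phi(\tau_0)=0$. Hence
\begin{equation}\label{eq:oracle}
E\Big[\sup_{\ba}\bar W_\Phi(\ba)\Big]\ge\frac{\eta\,\Gamma(b)}{KT_0}.
\end{equation}

\emph{A Gaussian experiment.} Replace $Y$ by the sign of $Y^*=\sqrt{\pi/2}\,y_\Phi(X,Z)+\varepsilon$, with independent standard normal noise $\varepsilon$. This sign has mean $y_\Phi+O(|y_\Phi|^3)$. Under $\Omega$, the squared Hellinger distance between the two laws of one observation is $O(\|y_\Phi\|_\infty^6)$. The total variation distance between the two samples is therefore $O(\sqrt n\|y_\Phi\|_\infty^3)$.

The coefficient of $\xi_k$ or $\xi_k'$ in $y_\Phi$ is $O(\eta k\delta_kb_k)=O(\eta n^{-1/2})$, uniformly on $\X\times\Z$. There are at most $2n^{1/4}$ such coefficients. So $\sqrt n\|y_\Phi\|_\infty^3$ has $L^2$ norm $O(\eta^3)$ under the prior.

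\emph{Any learned rule.} In the Gaussian experiment, reveal $Y^*$ itself. Given the covariates and prices, the vector of these outcomes is $\mathbf A\boldsymbol\xi+\boldsymbol\varepsilon$, where $\boldsymbol\xi$ collects the prior's normal variables. The rows of $\mathbf A$ are independent, with entries $O(\eta n^{-1/2})$. Since $T_0$ is an integer, distinct columns are orthogonal in expectation, so $\|E\mathbf A^\top\mathbf A\|\lesssim\eta^2$. Each entry of $\mathbf A^\top\mathbf A$ has variance $O(\eta^4/n)$. Bounding the deviation in Frobenius norm gives $E\|\mathbf A^\top\mathbf A\|\lesssim\eta^2$.

Given $\mathbf A$, the posterior mean of $\boldsymbol\xi$ is a centered Gaussian vector. Its covariance is
\[
\mathbf A^\top\mathbf A(\mathbf I+\mathbf A^\top\mathbf A)^{-1}\preceq\|\mathbf A^\top\mathbf A\|\,\mathbf I.
\]
Adding an independent centered Gaussian vector can only increase the expectation of a convex function. Hence the posterior mean $\bar\Phi$ of $\Phi$ satisfies
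\[
E\|\bar\Phi\|_\infty\le E\big[\|\mathbf A^\top\mathbf A\|^{1/2}\big]\,E\|\Phi\|_\infty\lesssim\eta^2\Gamma(b).
\]
By linearity, every rule in this experiment has $E\bar W_\Phi(\hat\ba)=E\bar W_{\bar\Phi}(\hat\ba)\lesssim\eta^2\Gamma(b)$.

\emph{Conclusion.} The maximum regret of any $\hat\ba$ over $\PP$ is at least the prior mean of its regret times $1_\Omega$. Regret is always $O(\|\Phi\|_\infty)$. Passing to the Gaussian experiment and then dropping $1_\Omega$ changes this mean by at most a constant times
\[
E\Big[\|\Phi\|_\infty\big(\sqrt n\|y_\Phi\|_\infty^3+1_{\Omega^c}\big)\Big]\lesssim\eta^{3/2}\Gamma(b),
\]
by the Cauchy--Schwarz inequality and Lemma \ref{lem:gauss}(ii). Together with \eqref{eq:oracle}, this gives
\[
\RR_n\ge\Big(\frac\eta{KT_0}-C_1\eta^{3/2}\Big)\Gamma(b)
\]
for a constant $C_1$. A small fixed $\eta$ completes the proof.
\end{proof}

\end{document}
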